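\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\K}{\mathsf{K}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\So}{\mathsf{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Fm}{\mathbf{PAU}^{\kappa}}
\newcommand{\TL}{\mathbf{TL}^{\kappa}}
\newcommand{\ST}{\mathsf{ST}_{\kappa}^{\pi}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\yld}{\mathrm{yield}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\word}{\mathrm{word}}
\newcommand{\PSP}{\textup{\textsc{PSpace}}}
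\newcommand{\EE}{\textup{\textsc{2ExpTime}}}
\newcommand{\ax}[1]{\ensuremath{(\mathtt{#1})}}

\title{The Price of a Case Distinction:\\ Graded Understanding under Public Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who can explain something in each of several cases may understand it less well than one who knows which case obtains. Wei's comparative epistemic logic of understanding models this by a sum operation that lowers the grade of explanations, yet its validities do not depend on how much is lost. We add ordinary public announcements and show that the loss then decides the complexity of the logic. Fix a monotone lower bound on the grade that a sum retains; for the language with infinitely many levels, assume that the bound or the loss is eventually constant. We consider two sets of self-evident tautologies: conjunction elimination, and associativity of conjunction together with the factor law. If the bound is zero at all levels of the language, satisfiability is in \PSP{} for both. Otherwise, and in particular under Wei's canonical grading, it is \EE-complete for the first and undecidable for the second. The lower bounds need only one agent and unnested propositional announcements. For finitely many levels we also give a strongly complete calculus, in a static auxiliary language into which announcements translate.
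\end{abstract}

\section{Introduction}

\emph{Why did the forest burn?} Suppose an investigator has narrowed the cause down to lightning or arson, and has a good explanation ready for either case.\footnote{The example is adapted from a footnote of \cite{wei}.} Tell her which it was, and she understands why the forest burned. Does she understand before she is told? One may say that she does not, since she cannot point to the explanation that applies. One may also say that she does, though less well. The choice looks like a matter of philosophical taste. We show that it can separate a logic decidable in polynomial space from an undecidable one.

The question becomes precise in Wei's comparative epistemic logic of understanding \cite{wei}. Explanations there carry grades, and an agent understands why $\phi$ at level $n$ if she knows $\phi$ and a single explanation of grade at least $n$ explains it in all worlds she considers possible. Explanations $t$ and $s$ for two cases can be joined into $t+s$, at a loss of grade. The definition of a model leaves the size of this loss open, while the canonical model sets it to one level.

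No axiom of \cite{wei} reflects the loss, because the language cannot say what an agent would understand in a particular case. Public announcements can say this. Wei closes by asking how graded and comparative understanding behave under information change. We answer that question for announcements, and the answer turns on the sum.

\subsection{Background and Related Work}

The semantics of \cite{wei} extends the logic of knowing why of Xu, Wang and Studer \cite{xws}, which has neither grades nor sums. Both build on Fitting's models for justification logic \cite{fitting}, where sums cost nothing. Wei proves strong completeness, and decidability for finitely many levels under an effectiveness assumption. The closest dynamic work is Pischke's \cite{pischke}. He shows that announcements increase the expressive power of the logic of knowing why, and axiomatizes a conditional operator suggested in \cite{xws}. Our auxiliary operator generalizes it to grades and to several explananda at once. Costs of evidence are also studied, in a topological setting, by Majer et al.\ \cite{budget}.

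In standard epistemic logic, announcements \cite{plaza} do not raise the complexity of satisfiability \cite{lutz}. Undecidability arises when they are iterated \cite{millermoss} or quantified over \cite{french}. We use neither device. Nor does our undecidability result come from an undecidable set of axiom schemas in the manner of Linial and Post \cite{linial}: derivability from our schemas is decidable in polynomial time.

The difficulty comes from the demand that one explanation work in many worlds. Similar demands underlie the hardness of intersecting tree automata \cite{seidl} and of inhabitation with intersection types \cite{bcl}, and our simulation of alternating machines follows that tradition. An understanding formula, however, supplies an explanation for only one explanandum. The new step is to assemble explanations with many uses by means of sums, while the loss of grade prevents the agent from treating each world separately.

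\subsection{Framework and Contributions}

Let $\Fm$ be Wei's language with top level $\kappa$, extended by announcements. The case $\kappa=\omega$ is the full language with ideal understanding. A \emph{policy} is a monotone map $\pi:\mathbb N\to\mathbb N$ with $\pi(0)=0$ and $\pi(n)<n$ for $n\ge1$. Put $\pi(\omega):=\sup_n\pi(n)$. A \emph{$\pi$-model} is one of Wei's models in which
\[
\gr(t+s)\ge\pi(\min\{\gr(t),\gr(s)\}).
\]
The zero policy admits all models. The \emph{canonical policy} $\pi(n)=\max\{n-1,0\}$ is the one used in Wei's completeness proof. A policy is \emph{regular} if $\pi(n)$ or $n-\pi(n)$ is eventually constant, as in these two cases.

The semantics also depends on a set $\Lambda$ of self-evident tautologies. The running example of \cite{wei,xws} is the set $\Lambda_\wedge$ of all instances of $\phi\wedge\psi\to\phi$ and $\phi\wedge\psi\to\psi$. We also consider the set $\Lambda_*$ of all instances of associativity and the factor law:
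\begin{align*}
\ax{A}\quad&(\phi\wedge\psi)\wedge\chi\to\phi\wedge(\psi\wedge\chi),\qquad
\phi\wedge(\psi\wedge\chi)\to(\phi\wedge\psi)\wedge\chi,\\
\ax{F}\quad&(\phi\to\psi)\to(\phi\wedge\chi\to\psi\wedge\chi).
\end{align*}

\begin{theorem}[Dichotomy]\label{main}
Let $2\le\kappa\le\omega$ and let $\pi$ be a policy, regular if $\kappa=\omega$. Satisfiability of $\Fm$-formulas over $\pi$-models has the following complexity.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
& $\pi(\kappa)=0$ & $\pi(\kappa)>0$\\
\midrule
$\Lambda=\Lambda_\wedge$ & in \PSP & \EE-complete\\
$\Lambda=\Lambda_*$ & in \PSP & undecidable\\
\bottomrule
\end{tabular}
\end{center}
With at least two agents, the problems on the left are \PSP-complete. If $\pi(\pi(\kappa))\ge2$, satisfiability is \EE-hard for every $\Lambda$. The \EE-hardness and undecidability claims hold with one agent, finite level indices, no comparatives, and only unnested propositional announcements.
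\end{theorem}

Under the canonical policy the right column applies already with two levels, and the bound for arbitrary $\Lambda$ with four. Without announcements, all policies give the same logic (Proposition~\ref{invisible}). For finite $\kappa$ and arbitrary $\pi$ and $\Lambda$, we also prove strong completeness of a calculus in which the policy occurs in exactly one axiom (Theorem~\ref{complete}).

Section~\ref{sec:sem} sets up the semantics and Section~\ref{sec:ax} the calculus. Section~\ref{sec:dec} proves completeness and the upper bounds, Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:end} concludes.

\section{Syntax and Semantics}\label{sec:sem}

\begin{definition}
Fix a countably infinite set of proposition letters, a nonempty countable set $I$ of agents, and $2\le\kappa\le\omega$. The language $\Fm$ is given by
\[
\phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\K_i\phi\mid\U_i^\tau\phi\mid(i\succ j)\phi\mid[\phi]\phi
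\qquad(1\le\tau\le\kappa).
\]
\end{definition}

We read $\phi\to\psi$ as $\neg(\phi\wedge\neg\psi)$, so an implication is never a conjunction. Implications associate to the right, and finite indices are written in binary. Throughout, $\Lambda\subseteq\Fm$ is a set of instances of propositional tautologies.

\begin{definition}[Models \cite{wei}]
A \emph{model} $\M=(W,\{R_i\},V,E,\gr,\{\Ex_i\})$ consists of an epistemic model with equivalence relations $R_i$, an algebra $E$ with operations $\cdot,+,!$ and a constant $c$, a map $\gr:E\to\mathbb N$, and maps $\Ex_i:E\times\Fm\to2^W$. Writing $m=\min\{\gr(t),\gr(s)\}$, we require:
\begin{itemize}
\item $\gr(t\cdot s)\ge m$, and $\Ex_i(t,\phi\to\psi)\cap\Ex_i(s,\phi)\subseteq\Ex_i(t\cdot s,\psi)$;
\item $\gr(t+s)\le\max\{m-1,0\}$, and $\Ex_i(t,\phi)\cup\Ex_i(s,\phi)\subseteq\Ex_i(t+s,\phi)$;
\item $\gr(!t)$ is $2$ if $\gr(t)\ge1$ and $0$ otherwise, and $\Ex_i(t,\K_i\phi)\subseteq\Ex_i(!t,\K_i\phi)$;
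\item $\gr(c)=1$, and $\Ex_i(c,\lambda)=W$ for $\lambda\in\Lambda$.
\end{itemize}
\end{definition}

Write $[w]_i$ for the $R_i$-class of $w$. For an $R_i$-class $B$, the \emph{strength} of a nonempty $S\subseteq B\times\Fm$ is
\[
\str_i(S):=\min\bigl\{\kappa,\ \sup\{\gr(e)\mid e\in E,\ w\in\Ex_i(e,\phi)\text{ for all }(w,\phi)\in S\}\bigr\},
\]
where $\sup\emptyset=0$. We put $\str_i(\emptyset):=\kappa$.

\begin{definition}[Truth conditions]
The Boolean connectives and $\K_i$ have their usual clauses. Let $\deg_i(w,\phi)$ be $\str_i([w]_i\times\{\phi\})$ if $\M,w\vDash\K_i\phi$, and $0$ otherwise. Then
\[
\begin{array}{lcl}
\M,w\vDash\U_i^\tau\phi&\Leftrightarrow&\deg_i(w,\phi)\ge\tau,\\
\M,w\vDash(i\succ j)\phi&\Leftrightarrow&\deg_i(w,\phi)>\deg_j(w,\phi)\text{ and }\M,w\vDash\K_j\phi,\\
\M,w\vDash[\alpha]\phi&\Leftrightarrow&\M,w\vDash\alpha\text{ implies }\M|\alpha,w\vDash\phi.
\end{array}
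\]
Here $\M|\alpha$ restricts $W,R_i,V,\Ex_i$ to the worlds satisfying $\alpha$ and keeps $E$ and $\gr$.
\end{definition}

The first two clauses restate those of \cite{wei}, and the update is that of \cite{pischke}. Restrictions of $\pi$-models are $\pi$-models. From now on a policy $\pi$ is fixed. Our main tool describes what an agent can build from given explanations.

\begin{definition}[Stocks]
A \emph{stock} for agent $i$ on a nonempty set $B$ is a family $(S_x,g_x)_{x\in X}$ with $S_x\subseteq B\times\Fm$ and $0\le g_x\le\kappa$. Its \emph{terms} are built from the \emph{atoms} $x\in X$ and $c$ by $\cdot,+,!$. Each term has a value and a formal grade:
\[
\begin{array}{l|l|l}
&\val&g\\\hline
x&S_x&g_x\\
c&B\times\Lambda&1\\
t\cdot s&\{(w,\psi)\mid\exists\phi\ (w,\phi\to\psi)\in\val(t),\ (w,\phi)\in\val(s)\}&\min\{g(t),g(s)\}\\
t+s&\val(t)\cup\val(s)&\pi(\min\{g(t),g(s)\})\\
!t&\{(w,\phi)\in\val(t)\mid\phi\text{ has the form }\K_i\psi\}&2\text{ if }g(t)\ge1,\text{ else }0
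\end{array}
\]
A term $t$ \emph{explains $\phi$ at $w$} if $(w,\phi)\in\val(t)$. Put $\yld(S):=\sup\{g(t)\mid S\subseteq\val(t)\}$ for $S\ne\emptyset$, and $\yld(\emptyset):=\kappa$. The stock is \emph{closed} if $\yld(S_x)=g_x$ for all $x$.
\end{definition}

A term is \emph{reduced} if none of its subterms has empty value. We use three observations repeatedly.
\begin{enumerate}
\item[(O1)] A term with nonempty value can be replaced by a reduced term with the same value and no smaller grade. It suffices to delete the summands with empty value.
\item[(O2)] If $g(t)\ge1$, all subterms of $t$ have positive grade. If $t$ contains no $!$, all its subterms have grade at least $g(t)$. If $g(t)\ge3$, then $t$ contains neither $!$ nor $c$.
\item[(O3)] What a term explains at $w$ depends only on the \emph{profile} $\{(x,\phi)\mid(w,\phi)\in S_x\}$. Hence closedness depends only on the $g_x$ and on the set of profiles that occur. It persists when profiles are added, since this cannot increase $\yld(S_x)$, which is always at least $g_x$.
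\end{enumerate}
Part (b) of the next lemma is a graded form of the generated evidence functions used in \cite{xws,wei}.

\begin{lemma}[Realization]\label{real}\leavevmode
\begin{enumerate}
\item[(a)] Consider a stock on an $R_i$-class of a $\pi$-model. If $g_x\le\str_i(S_x)$ for all $x$, then $\yld(S)\le\str_i(S)$ for all $S$. In particular, the stock is closed if $g_x=\str_i(S_x)$ for all $x$.
\item[(b)] An epistemic model with a stock for each agent $i$ on each $R_i$-class can be expanded to a $\pi$-model in which $\str_i=\yld$ on every class.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\emptyset\ne S\subseteq\val(t)$. We may assume that $t$ is reduced and $g(t)\ge1$. Then each atom $x$ of $t$ has $S_x\ne\emptyset$ and $g_x\ge1$. Given a finite $k$, choose $e_x\in E$ of grade at least $\min\{g_x,k\}$ with $w\in\Ex_i(e_x,\phi)$ for all $(w,\phi)\in S_x$. Evaluate $t$ in $E$ under $x\mapsto e_x$. By induction on $t$, the result $e$ satisfies $w\in\Ex_i(e,\phi)$ for all $(w,\phi)\in\val(t)$, and $\gr(e)\ge g^k(t)$, where $g^k$ is the formal grade computed from the numbers $\min\{g_x,k\}$. The grade operations commute with suprema of nondecreasing sequences, so $\sup_kg^k(t)=g(t)$. Hence $\str_i(S)\ge g(t)$.

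(b) Take the sets of atoms disjoint. Let $E$ be the term algebra on the generators $(x,k)$, where $x$ is an atom and $k\le g_x$ is finite. Give $(x,k)$ the grade $k$, and define $\gr$ by the formal clauses. For agent $i$ and class $B$, let $(x,k)$ have value $S_x$ if $x$ belongs to the stock for $i$ on $B$, and value $\emptyset$ otherwise. For $w\in B$, put $w\in\Ex_i(e,\phi)$ iff $(w,\phi)$ lies in the resulting value of $e$. This is a $\pi$-model, and (a) gives $\yld\le\str_i$. Conversely, an element of $E$ with nonempty value reduces by (O1) to one that uses only generators from the stock for $i$ on $B$. Replacing each $(x,k)$ by $x$ keeps the value and does not lower the grade.
\end{proof}

\begin{proposition}\label{invisible}
Whether a formula without announcements is satisfiable over $\pi$-models does not depend on $\pi$.
\end{proposition}

\begin{proof}
Let $\M$ be any model. On each $R_i$-class $B$, take the stock of all sets $B\times\{\phi\}$, graded by their strengths. It is closed for the zero policy by Lemma~\ref{real}(a). Now compute grades with $\pi$. If $t$ explains $\phi$ somewhere, then some term without sums and of no smaller grade explains $\phi$ throughout $B$. This follows by induction on $t$, keeping the relevant summand of each sum. So the stock is closed for $\pi$ as well. Lemma~\ref{real}(b) gives a $\pi$-model with the same strengths for these sets, and hence the same truth values for formulas without announcements.
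\end{proof}

\section{Axiomatization}\label{sec:ax}

A sum may explain different formulas in different worlds, and applying it may lead to the same conclusion everywhere. To axiomatize such reasoning we let the language describe its intermediate stages.

\begin{definition}[Task language]
The language $\TL$ is given by
\[
\theta::=p\mid\neg\theta\mid(\theta\wedge\theta)\mid\K_i\theta\mid\sigma_i(A)\ge\tau\mid\sigma_i(A)>\sigma_j(A')
\qquad(1\le\tau\le\kappa).
\]
A \emph{task} $A$ is a finite set of pairs $\alpha{:}\phi$, with a \emph{condition} $\alpha\in\TL$ and a \emph{label} $\phi\in\Fm$. For $B\subseteq W$ let
\[
A^B:=\{(v,\phi)\mid v\in B,\ \alpha{:}\phi\in A,\ \M,v\vDash\alpha\}.
\]
The \emph{quantity} $\sigma_i(A)$ has the value $\str_i(A^{[w]_i})$ at $w$, and inequalities are evaluated accordingly. We write $\So_i^\tau A$ for $\sigma_i(A)\ge\tau$. Conditions count as subformulas, but labels do not.
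\end{definition}

For $\gamma\in\TL$, let $\tr_\gamma$ fix the proposition letters, commute with $\neg$ and $\wedge$, and satisfy
\begin{align*}
\tr_\gamma(\K_i\phi)&=\K_i(\gamma\to\tr_\gamma(\phi)),\\
\tr_\gamma(\U_i^\tau\phi)&=\tr_\gamma(\K_i\phi)\wedge\So_i^\tau\{\gamma{:}\phi\},\\
\tr_\gamma((i\succ j)\phi)&=\tr_\gamma(\K_i\phi)\wedge\tr_\gamma(\K_j\phi)\wedge\sigma_i(\{\gamma{:}\phi\})>\sigma_j(\{\gamma{:}\phi\}),\\
\tr_\gamma([\alpha]\phi)&=\tr_\gamma(\alpha)\to\tr_{\gamma\wedge\tr_\gamma(\alpha)}(\phi).
\end{align*}

\begin{lemma}\label{trans}
Each $\phi\in\Fm$ is equivalent to $\tr_\top(\phi)$. The latter has only singleton tasks, and has polynomial size when common subformulas are shared.
\end{lemma}

\begin{proof}
By induction on $\phi$, if $\M,w\vDash\gamma$, then $\M|\gamma,w\vDash\phi$ iff $\M,w\vDash\tr_\gamma(\phi)$. For the modal cases, the class of $w$ in $\M|\gamma$ consists of the $\gamma$-worlds in $[w]_i$. For announcements, the induction hypothesis gives $(\M|\gamma)|\alpha=\M|(\gamma\wedge\tr_\gamma(\alpha))$. Each occurrence of a subformula of $\phi$ is translated under one $\gamma$ and contributes boundedly many new subformulas. This way of counting is as in \cite{lutz}.
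\end{proof}

Put $A\cdot A':=\{(\alpha\wedge\beta){:}\psi\mid\alpha{:}(\phi\to\psi)\in A,\ \beta{:}\phi\in A'\}$.

\begin{definition}[Calculus]
For finite $\kappa$, the system $\ST$ extends multi-agent $\mathsf{S5}$ over $\TL$ by the following schemas.
\begin{alignat*}{2}
\ax{4S}&\quad\So_i^nA\to\K_i\So_i^nA\\
\ax{EMP}&\quad\So_i^\kappa\emptyset\\
\ax{MON}&\quad\So_i^nA\wedge\textstyle\bigwedge_{\beta:\phi\in A'}\K_i\bigl(\beta\to\bigvee\{\alpha\mid\alpha{:}\phi\in A\}\bigr)\to\So_i^mA'&&\quad(m\le n)\\
\ax{APP}&\quad\So_i^nA\wedge\So_i^nA'\to\So_i^n(A\cdot A')\\
\ax{SUM}&\quad\So_i^nA\wedge\So_i^nA'\to\So_i^{\pi(n)}(A\cup A')&&\quad(\pi(n)\ge1)\\
\ax{INT}&\quad\So_i^1A\to\So_i^2A&&\quad(\text{all labels of the form }\K_i\psi)\\
\ax{CON}&\quad\So_i^1\{\top{:}\lambda\mid\lambda\in\Lambda_0\}&&\quad(\Lambda_0\subseteq\Lambda\text{ finite})\\
\ax{CMP}&\quad\sigma_i(A)>\sigma_j(A')\leftrightarrow\textstyle\bigvee_{n=1}^{\kappa}(\So_i^nA\wedge\neg\So_j^nA')
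\end{alignat*}
The rules are modus ponens and, for theorems, necessitation for $\K_i$.
\end{definition}

\begin{theorem}[Soundness]
For finite $\kappa$, the system $\ST$ is sound over $\pi$-models.
\end{theorem}

\begin{proof}
The schemas \ax{4S}, \ax{EMP} and \ax{CMP} hold by definition. Let $B=[w]_i$. The premise of \ax{MON} gives $(A')^B\subseteq A^B$, and $\str_i$ is antitone. The other four schemas follow from Lemma~\ref{real}(a), applied to the stock whose atoms $x,y$ are given by their premises and to the terms $x\cdot y$, $x+y$, $!x$ and $c$.
\end{proof}

\section{Completeness and Decidability}\label{sec:dec}

\begin{theorem}[Strong completeness]\label{complete}
For finite $\kappa$ and all $\pi$ and $\Lambda$, the system $\ST$ is strongly complete over $\pi$-models. Hence, for $\Sigma\cup\{\phi\}\subseteq\Fm$, we have $\Sigma\models\phi$ over $\pi$-models iff $\tr_\top(\Sigma)\vdash\tr_\top(\phi)$.
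\end{theorem}

\begin{proof}
Take the usual canonical epistemic model on the maximal consistent sets. Fix an $R_i$-class $B$ and $\Gamma\in B$. By \ax{4S} and symmetry, all members of $B$ contain the same $\So_i$-formulas. Define $A^B$ using membership of conditions in place of truth. Let $g_A$ be the largest $n$ with $\So_i^nA\in\Gamma$, or $0$ if there is none. By \ax{MON}, $\So_i^nA\in\Gamma$ iff $n\le g_A$. We show that the stock $(A^B,g_A)_A$ is closed.

If $A^B=\emptyset$, then $\K_i\neg\alpha\in\Gamma$ for every condition $\alpha$ of $A$, so $g_A=\kappa$ by \ax{EMP} and \ax{MON}.

Next, every term $t$ has a nonempty family $\mathcal A_t$ of tasks, directed under inclusion, such that
\[
\val(t)=\bigcup_{C\in\mathcal A_t}C^B\qquad\text{and}\qquad g_C\ge g(t)\text{ for all }C\in\mathcal A_t.
\]
For an atom $A$ take $\{A\}$, and for $c$ take the tasks in \ax{CON}. For $t\cdot s$ and $t+s$ take all $C\cdot C'$ and all $C\cup C'$, respectively, with $C\in\mathcal A_t$ and $C'\in\mathcal A_s$, and use \ax{APP} and \ax{SUM}. For $!t$, restrict each $C\in\mathcal A_t$ to its labels $\K_i\psi$, and use \ax{MON} and \ax{INT}.

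Now suppose $A^B\subseteq\val(t)$, and let $\alpha{:}\phi\in A$. The set
\[
\{\theta\mid\K_i\theta\in\Gamma\}\cup\{\alpha\}\cup\{\neg\beta\mid\beta{:}\phi\in\textstyle\bigcup\mathcal A_t\}
\]
is inconsistent, since a maximal consistent extension $\Delta$ would give $(\Delta,\phi)\in A^B\setminus\val(t)$. So $\K_i(\alpha\to\beta_1\vee\dots\vee\beta_l)\in\Gamma$ for finitely many of these $\beta$. By directedness, one $C\in\mathcal A_t$ contains the pairs needed for all members of $A$. Then \ax{MON} gives $g_A\ge g_C\ge g(t)$. Thus the stock is closed.

Expand the canonical model by Lemma~\ref{real}(b). Truth coincides with membership, by induction on formulas. For an inequality, the induction hypothesis identifies the two readings of $A^B$, so $\sigma_i(A)$ has the value $\yld(A^B)=g_A$, and \ax{CMP} covers comparisons. Hence every consistent set is satisfiable.
\end{proof}

For the upper bounds we allow $\kappa=\omega$ again. Fix $\theta\in\TL$ of size $n$, with common subformulas shared. In computing modal depth, $\K_i$ adds one to the depth of its argument and $\sigma_i$ adds one to the maximal depth of its conditions. Let $d\le n$ be the depth of $\theta$. An \emph{$m$-type} assigns truth values to the subformulas of $\theta$ of depth at most $m$, and values between $0$ and $\kappa$ to its quantities of depth at most $m$. It must evaluate Boolean connectives and inequalities correctly.

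\begin{definition}[Certificates]
Let $j\in I\cup\{*\}$. An \emph{$(m,j)$-certificate} is a finite tree whose root carries an $m$-type $T$. If $m=0$, the root is a leaf. Otherwise, for every agent $i\ne j$ occurring in $\theta$, it has a set of \emph{$i$-children}, each the root of an $(m-1,i)$-certificate. The root and its $i$-children form an \emph{$i$-block} $B$, subject to three conditions.
\begin{enumerate}
\item[(C1)] Each $i$-child agrees with $T$ on the formulas $\K_i\psi$ and quantities $\sigma_i(A)$ of depth below $m$.
\item[(C2)] A subformula $\K_i\psi$ of depth at most $m$ is true in $T$ iff $\psi$ is true in all types of $B$.
\item[(C3)] The sets $A^B$ with grades $T(\sigma_i(A))$, for the quantities $\sigma_i(A)$ of depth at most $m$, form a closed stock. Here $A^B$ is computed from the types.
\end{enumerate}
A \emph{certificate for $\theta$} is a $(d,*)$-certificate whose root makes $\theta$ true.
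\end{definition}

\begin{lemma}\label{cert}
The formula $\theta$ is satisfiable over $\pi$-models iff it has a certificate. If $\kappa$ is finite or $\pi$ is regular, the certificate can be chosen with all finite values below a bound $b=2^{O(n^2)}$.
\end{lemma}

\begin{proof}
Suppose $\theta$ holds at a world of a $\pi$-model. Unfold the model from there, labelling each node with the actual type of its world. As the $i$-children of a node with world $w$, take one world of $[w]_i$ for each truth assignment to the subformulas of $\theta$ realized in $[w]_i$. Conditions (C1) and (C2) are clear. The block has the same profiles as $[w]_i$, so (C3) follows from Lemma~\ref{real}(a) and (O3). The tree has at most $(n2^n+1)^n$ nodes.

Conversely, take a certificate. Each node lies in at most one $i$-block. Let the $R_i$-classes be the $i$-blocks with their stocks, and singletons with empty stocks for the remaining nodes. Read the valuation from the types and apply Lemma~\ref{real}(b). By induction on subformulas and quantities, every type is correct on its domain. Indeed, suppose $\K_i\psi$ or $\sigma_i(A)$ is in the domain of a node's type. The node then lies in an $i$-block, and by (C1) it agrees on this item with the top of the block. The arguments of the item are in the domains of all types in the block. So the induction hypothesis, with (C2) or (C3), shows that the assigned value is the true one.

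It remains to bound the values when $\kappa=\omega$. Choose $N\ge2$ at least as large as all finite indices in $\theta$, such that either $\pi\le N$ everywhere or $\pi(k+1)=\pi(k)+1$ for all $k\ge N$. Suppose a finite $a>N$ is not a value anywhere in the certificate. Lower all finite values above $a$ by one. This preserves all inequalities of $\theta$, as well as (C1) and (C2).

For (C3), write $g'$ for the new grades. Atoms with $S_x=\emptyset$ keep the grade $\omega$. Let $\emptyset\ne S_x\subseteq\val(t)$. If $g'_x=g_x$, then $g'(t)\le g(t)\le g'_x$. Otherwise $g'_x=g_x-1\ge a$; suppose that $g'(t)>g'_x$. By (O2), $t$ contains neither $c$ nor $!$, and all its subterms have new grade above $a$. So each of its atoms was lowered or has grade $\omega$. If $\pi\le N$, then $t$ also contains no sum. In both cases induction gives $g(t)=g'(t)+1$, reading $\omega+1$ as $\omega$. Then $g(t)>g_x$, contrary to closedness.

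Repeat this until no unused number above $N$ lies below a finite value. The finite values are then at most $N+n(n2^n+1)^n$.
\end{proof}

Write $H\Vdash_\Lambda\gamma$ if $\gamma$ follows from $H\cup\Lambda$ by modus ponens alone. The next two lemmas supply what we need about the two choices of $\Lambda$.

\begin{lemma}\label{local}
Let $\Lambda=\Lambda_\wedge$, and let $F$ be closed under subformulas and contain all formulas occurring in a stock. Let $F'$ consist of $F$ and the members of $\Lambda_\wedge$ with antecedent in $F$. Then restriction of values to $B\times F'$ commutes with $\cdot$, $+$ and $!$. Moreover, $H\Vdash_{\Lambda_\wedge}\gamma$ is decidable in polynomial time for finite $H$.
\end{lemma}

\begin{proof}
Consider a modus ponens step with both premises in $F\cup\Lambda_\wedge$. If the major premise is in $F$, so are the minor premise and the conclusion. Otherwise the minor premise is a conjunction and thus lies in $F$, so the major premise is in $F'$ and the conclusion in $F$. Hence terms explain only members of $F\cup\Lambda_\wedge$, and every step takes place within $F'$. The same holds for derivations, with $F$ the set of subformulas of $H\cup\{\gamma\}$, and $|F'|\le3|F|$.
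\end{proof}

Call a formula \emph{prime} if it is not a conjunction. Let $\word(\phi)$ be the sequence of prime conjuncts of $\phi$, from left to right. A \emph{lift} of $\phi\to\psi$ is a formula
\[
(\cdots(\phi\wedge\chi_1)\cdots)\wedge\chi_k\to(\cdots(\psi\wedge\chi_1)\cdots)\wedge\chi_k\qquad(k\ge0).
\]
Its two sides have the words $\word(\phi)y$ and $\word(\psi)y$ for a common $y$.

\begin{lemma}\label{star}
For finite $H$, the relation $H\Vdash_{\Lambda_*}\gamma$ is decidable in polynomial time.
\end{lemma}

\begin{proof}
Let $F$ be the set of prime subformulas of $H\cup\{\gamma\}$. Let $D$ be the least set of words over $F$ such that:
\begin{enumerate}
\item $\word(\eta)\in D$ for $\eta\in H$, and $\lambda\in D$ if $\lambda\in F$ is a lift of a member of $\Lambda_*$;
\item if $\lambda y\in D$ and $\lambda'\in F$ is a lift of $\lambda$, then $\lambda'y\in D$;
\item if the one-letter word $\phi\to\psi$ and the word $\word(\phi)y$ are in $D$, so is $\word(\psi)y$.
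\end{enumerate}
We claim that $\gamma$ is derivable iff $\word(\gamma)\in D$.

By \ax{F}, lifts of derivable implications are derivable. Lifts of \ax{A} convert every formula to its left-bracketed form and back, so formulas with the same word are interderivable. By induction on $D$, all formulas whose word is in $D$ are therefore derivable. For clause 2, use lifts of instances of \ax{F}.

For the converse, extend $D$ to $D^+$ by adding all lifts of members of $\Lambda_*$, and all $\lambda'y$ such that $\lambda y\in D$ and $\lambda'$ is a lift of $\lambda$. A word of $D^+$ whose first letter is in $F$ belongs to $D$. It thus suffices to show that the formulas with words in $D^+$ are closed under modus ponens. Let $\phi\to\psi$ and $\word(\phi)$ be in $D^+$. Then $\phi\to\psi$ is a lift of some $\lambda\in D\cup\Lambda_*$. If $\lambda\in D$, then $\word(\phi)$ begins with a member of $F$, so it is in $D$ and clause 3 applies. If $\lambda$ is an instance of \ax{A}, then $\word(\psi)=\word(\phi)$. If $\lambda$ is an instance of \ax{F}, then $\word(\psi)$ arises from $\word(\phi)$ by lifting the first letter, and $D^+$ is closed under this. The claim follows.

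Reachability between words under finitely many prefix rewriting rules $uy\Rightarrow vy$ is decidable in polynomial time \cite{caucal,bem}. Start with the words of clause 1 and the rules of clause 2. Whenever a one-letter word $\phi\to\psi$ is reachable, add its rule from clause 3. After at most $|F|$ additions, the reachable words are those of $D$.
\end{proof}

\begin{theorem}[Upper bounds]\label{upper}
Let $\kappa$ be finite or $\pi$ regular. Satisfiability of $\Fm$-formulas over $\pi$-models is
\begin{enumerate}
\item[(a)] in \EE{} if $\Lambda=\Lambda_\wedge$;
\item[(b)] in \PSP{} if $\pi(\kappa)=0$ and $\Vdash_\Lambda$ is decidable in polynomial space for finite premise sets.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta$ be the translation from Lemma~\ref{trans}. Consider only types whose finite values are below the bound $b$ of Lemma~\ref{cert}. They have polynomial size. We decide recursively whether $T$ labels the root of an $(m,j)$-certificate made of such types. For $m=0$, accept. Otherwise, for each agent $i\ne j$ of $\theta$, let $B$ consist of $T$ and all $(m-1)$-types that satisfy (C1), make $\psi$ true whenever $T$ makes $\K_i\psi$ true, and are accepted for $(m-1,i)$. Accept iff each such $B$ satisfies (C2) and (C3). This is correct because the types of any admissible set of children lie in $B$, and adding the rest of $B$ preserves (C2) and, by (O3), also (C3). There are exponentially many recursive calls. It remains to test (C3).

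(a) Take $F'$ from Lemma~\ref{local}. Since $B$ has exponential size, there are at most doubly exponentially many pairs $(\val(t)\cap(B\times F'),g(t))$. Compute them by saturating the pairs of the atoms and of $c$ under the three operations, and read off the yields.

(b) All tasks are singletons, so $S_x=D_x\times\{\phi_x\}$. Since $\pi(\kappa)=0$, terms of positive grade contain no sums. Such a term has a value $D\times\Phi$, where $D$ is the intersection of the $D_y$ over its atoms $y$, and $\Phi$ does not depend on the $D_y$. For $D_x\ne\emptyset$ and finite $k\ge1$, put $H_k:=\{\phi_y\mid D_x\subseteq D_y,\ g_y\ge k\}$. Then $\yld(S_x)\ge k$ is equivalent to
\[
H_1\Vdash_\Lambda\phi_x\ \ (k=1),\qquad H_2\cup H'\Vdash_\emptyset\phi_x\ \ (k=2),\qquad H_k\Vdash_\emptyset\phi_x\ \ (k\ge3).
\]
Here $H'$ consists of the subformulas $\K_i\psi$ of labels with $H_1\Vdash_\Lambda\K_i\psi$. For $k=2$, note that the term is built by application from atoms and from terms $!t$, and that the latter explain no implications. The stock is closed iff, for each $x$ with $g_x<\kappa$, the set $D_x$ is nonempty and the test fails for $k=g_x+1$.

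Nonemptiness, the inclusions $D_x\subseteq D_y$ and (C2) can all be checked by running through the types without storing $B$. The recursion has depth at most $n$, so polynomial space suffices.
\end{proof}

\section{Hardness and Undecidability}\label{sec:hard}

We now use one agent and drop its index. Let $Z$ be a finite nonempty set of proposition letters and $B$ the set of its valuations. An \emph{entry} $(\beta{:}\phi,g)$ consists of a propositional formula $\beta$ over $Z$, a formula $\phi$ built by $\wedge$ and $\to$ from letters outside $Z$, and a finite $g$ with $1\le g\le\kappa$. It stands for the atom $\{v\in B\mid v\vDash\beta\}\times\{\phi\}$ of grade $g$.

\begin{lemma}\label{transfer}
Consider a stock given by finitely many entries $(\beta_x{:}\phi_x,g_x)$. Let $\gamma$ be built like the $\phi_x$, and let $1\le m\le\kappa$ be finite. The formula
\begin{equation}\label{horn}
\K\gamma\wedge\bigwedge_x\K[\beta_x]\U^{g_x}\phi_x\ \to\ \U^m\gamma
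\end{equation}
is valid over $\pi$-models iff some term of grade at least $m$ explains $\gamma$ at every $v\in B$. Moreover, no reduced term of the stock contains $!$.
\end{lemma}

\begin{proof}
Let $t$ be such a term, and let the antecedent hold at $w$. Interpret the entries on the class of $w$. The antecedent ensures that each resulting atom has strength at least $g_x$. By (O3), $t$ explains $\gamma$ throughout the class, so $\U^m\gamma$ holds by Lemma~\ref{real}(a).

If there is no such term, take $B$ as a single class, make all letters outside $Z$ true, and apply Lemma~\ref{real}(b). The antecedent is true and the consequent false.

Finally, consider the Boolean assignment that makes all letters true and all modal formulas false. It satisfies $\Lambda$ and the $\phi_x$, and hence everything a term explains. So no term explains a formula $\K\psi$, and every $!t$ has empty value.
\end{proof}

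\begin{example}[Levels as bits]
Take $\Lambda_\wedge$ and the canonical policy. Let the $\beta_x$ be satisfiable, mutually exclusive and exhaustive, and let $\gamma$ and all $\phi_x$ be the letter $p$. A reduced term of positive grade that explains $p$ everywhere is a sum in which every atom occurs. It has grade at least $m$ iff each occurrence of each $x$ has depth at most $g_x-m$. By Kraft's inequality \cite{cover}, \eqref{horn} is therefore valid exactly when
\[
\sum_x2^{-g_x}\le2^{-m}.
\]
The investigator loses one level for each bit she needs to identify the case. This gives a literal sense to the link with compression that motivates the sum in \cite{wei}.
\end{example}

\begin{definition}
A \emph{guarded automaton} has finitely many states, one of them the \emph{goal}, and finitely many ranked symbols. Each symbol $f$ of arity $k$ has four rules $\beta:q_1,\dots,q_k\Rightarrow q$, repetitions allowed, whose \emph{guards} $\beta$ are propositional formulas over $Z$. At a valuation $v$, a tree $f(T_1,\dots,T_k)$ \emph{reaches} $q$ if some rule of $f$ with conclusion $q$ has a guard true at $v$ and each $T_l$ reaches its premise $q_l$. The automaton is \emph{solvable} if a single tree reaches the goal at every valuation.
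\end{definition}

\begin{lemma}\label{atm}
Solvability of guarded automata is \EE-hard.
\end{lemma}

\begin{proof}
Alternating exponential space equals \EE{} \cite{cks}. Fix an alternating machine for a complete problem. It works on $2^\ell$ cells, addressed modulo $2^\ell$, with $\ell$ polynomial in the input length. We may assume that it has a unique accepting configuration and that universal states have a transition on every symbol. We may also assume that each transition $\delta=(\mu,a,\mu',a',e)$, with head move $e\in\{-1,0,1\}$, has $\mu\ne\mu'$ and $a\ne a'$: split each step in two, through a fresh state and symbol. A configuration is \emph{winning} if it is the root of a finite accepting computation tree.

A \emph{place} is a pair $(z,h)$ of a machine state or tape symbol $z$ and an address $h$. A configuration is the set consisting of $(\mu,h)$, for its state and head position, and one place for the content of each cell. Let the valuations of $Z$ code places, so that every place has a code. Performing $\delta$ at address $h$ replaces
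\[
\mathrm{pre}=\{(\mu,h),(a,h)\}\qquad\text{by}\qquad\mathrm{post}=\{(\mu',h+e),(a',h)\}.
\]
The \emph{$\delta$-anchor} of $(z,k)$ is $k-e$ if $z=\mu'$, and $k$ otherwise. Thus $\mathrm{pre}\cup\mathrm{post}$ consists of the places with $z\in\{\mu,a,\mu',a'\}$ and anchor $h$.

Besides the goal, the automaton has two states, written $0$ and $1$, for each of the \emph{sorts} $M_{\delta,0},\dots,M_{\delta,\ell}$, $P_\delta$ and $\mathit{Win}$. The table lists its symbols. Guards refer to the place $(z,k)$ coded by the valuation. The set $\Delta=\{\delta_1,\dots,\delta_r\}$ is either a single transition from an existential state, or the set of all transitions from a given universal state and symbol.
\begin{center}\small
\begin{tabular}{lll}
\toprule
symbol&sorts&rules\\
\midrule
$\mathit{all}_\delta$&$M_{\delta,0}$&$\Rightarrow1$ if $z\in\{\mu,a,\mu',a'\}$;\ \ $\Rightarrow0$ otherwise\\
$\mathit{bit}_{\delta,l,\epsilon}$&$M_{\delta,l-1}\to M_{\delta,l}$&$0\Rightarrow0$;\ \ $1\Rightarrow1$ if bit $l$ of the $\delta$-anchor is $\epsilon$;\ \ $1\Rightarrow0$ otherwise\\
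$\mathit{back}_\delta$&$M_{\delta,\ell},\mathit{Win}\to P_\delta$&$0,0\Rightarrow0$;\ \ $1,0\Rightarrow1$ if $z\in\{\mu,a\}$;\\
&&$0,1\Rightarrow1$;\ \ $1,1\Rightarrow0$ if $z\in\{\mu',a'\}$\\
$\mathit{join}_\Delta$&$P_{\delta_1},\dots,P_{\delta_r}\to\mathit{Win}$&$0,\dots,0\Rightarrow0$;\ \ $1,\dots,1\Rightarrow1$\\
$\mathit{acc}$&$\mathit{Win}$&$\Rightarrow1$ on the accepting configuration;\ \ $\Rightarrow0$ elsewhere\\
$\mathit{end}$&$\mathit{Win}\to\text{goal}$&$1\Rightarrow\text{goal}$ on the initial configuration;\ \ $0\Rightarrow\text{goal}$ elsewhere\\
\bottomrule
\end{tabular}
\end{center}
The automaton can be built in polynomial time, and a tree reaches at most one state at each place. Call a tree \emph{total} if it reaches a state at every place. Subtrees of total trees are total. A total tree of one of the sorts \emph{denotes} the set of places at which it reaches $1$.

The total trees of sort $M_{\delta,\ell}$ denote exactly the sets $\mathrm{pre}\cup\mathrm{post}$, as $h$ varies. Apply $\mathit{back}_\delta$ to such a tree and to a tree denoting a configuration $Y$. The result is total iff $\mathrm{post}\subseteq Y$ and $\mathrm{pre}\cap Y=\emptyset$, that is, iff $Y$ arises from some configuration by performing $\delta$ at $h$. It then denotes that configuration, $(Y\setminus\mathrm{post})\cup\mathrm{pre}$. An application of $\mathit{join}_\Delta$ to total trees of the right sorts is total iff they denote the same set, and then it denotes that set too.

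By induction on trees in one direction and on computations in the other, the total trees of sort $\mathit{Win}$ denote exactly the winning configurations. The symbol $\mathit{end}$ tests for the initial configuration. So the automaton is solvable iff the input is accepted.
\end{proof}

\begin{theorem}[Hardness]\label{hard}
Validity of formulas of the form \eqref{horn} over $\pi$-models is \EE-hard
\begin{enumerate}
\item[(a)] for every $\Lambda$, if $\pi(\pi(\kappa))\ge2$;
\item[(b)] for $\Lambda_\wedge$, if $\pi(\kappa)\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a guarded automaton, regard its states as letters outside $Z$, and let $\gamma$ be the goal. For a rule $r=(\beta:q_1,\dots,q_k\Rightarrow q)$, put $\hat r:=q_1\to\dots\to q_k\to q$. A term is \emph{$f$-safe} if at each $v$ it explains only formulas $\hat r$ for rules $r$ of $f$ whose guard is true at $v$. In each case we give entries and a level $m$ with two properties.
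\begin{enumerate}
\item[(i)] For each $f$, some term $h_f$ of grade at least $m$ explains, at each $v$, all $\hat r$ for rules $r$ of $f$ whose guard is true at $v$.
\item[(ii)] Every reduced term of grade at least $m$ that explains a state somewhere has the form $h\cdot t_1\cdots t_k$, bracketed to the left, where $h$ is $f$-safe for some $f$ of arity $k$.
\end{enumerate}
These suffice. By (i), replacing each $f$ by $h_f$ turns a solution into a term of grade at least $m$ that explains $\gamma$ everywhere. Conversely, for $t$ as in (ii), define the tree $t^\circ:=f(t_1^\circ,\dots,t_k^\circ)$. The recursion is legitimate, since each $t_l$ is reduced, explains a state somewhere, and has grade at least $m$. By induction, if $t$ explains a state $q$ at $v$, then $t^\circ$ reaches $q$ at $v$. Lemmas~\ref{transfer} and~\ref{atm}, with (O1), then give the result. Recall that reduced terms contain no $!$.

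(a) Choose a finite $n\le\kappa$ with $m:=\pi(\pi(n))\ge2$. For each symbol $f$ take a fresh letter $y_f$ and a \emph{key} $(\top{:}y_f,m)$. For each rule $r$ of $f$, with guard $\beta$, take a \emph{rule atom} $(\beta{:}(y_f\to\hat r),n)$. For (i), apply the balanced sum of the four rule atoms of $f$ to the key of $f$.

For (ii), consider reduced terms of grade at least $m$. They contain no $c$, by (O2). The summands of any sum in them have grade above $m$, so they contain only rule atoms. A sum of rule atoms explains no letter $y_f$, so applying one such sum to another gives the empty value. Hence there are no applications inside sums. Every term under consideration is therefore a key, or a sum of one or more rule atoms applied to zero or more arguments. Terms of the latter kind explain only implications and states. If one explains a state, its first argument explains some $y_f$, and so is the key of $f$. The sum applied to this key is $f$-safe, and the number of remaining arguments is the arity of $f$.

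(b) Choose a finite $n\le\kappa$ with $\pi(n)\ge1$, and let $m:=1$. For each guard $\beta$ take fresh letters $y_\beta^0,y_\beta^1$ and the \emph{tokens} $(\beta{:}y_\beta^1,n)$ and $(\neg\beta{:}y_\beta^0,n)$. Let $s_\beta$ be their sum. If $f$ has the rules $r_1,\dots,r_4$ with guards $\beta_1,\dots,\beta_4$, form the $32$ formulas
\begin{equation}\label{menu}
y_{\beta_1}^{\epsilon_1}\to y_{\beta_2}^{\epsilon_2}\to y_{\beta_3}^{\epsilon_3}\to y_{\beta_4}^{\epsilon_4}\to\hat r_l
\qquad(1\le l\le4,\ \epsilon\in\{0,1\}^4,\ \epsilon_l=1).
\end{equation}
Let $C_f$ be their balanced conjunction, of depth $5$, and take the atom $e_f^0:=(\top{:}C_f,1)$. Put $e_f^{l+1}:=c\cdot e_f^l$. For $l\le5$, the term $e_f^l$ explains exactly the nodes of $C_f$ at depth $l$. So $h_f:=e_f^5\cdot s_{\beta_1}\cdots s_{\beta_4}$ satisfies (i).

For (ii), the summands of a sum of positive grade have grade at least $2$, since $\pi(1)=0$. They therefore contain only tokens, which explain no implications. By induction, every reduced term of positive grade is one of the following: $c$; a sum of one or more tokens; some $e_f^l$ with $l<5$; or some $e_f^5$ applied to zero or more arguments. Indeed, terms of the last kind explain only final segments of the formulas \eqref{menu}, which are implications or states. In a reduced application $t\cdot u$, the term $t$ explains an implication, so it is $c$ or of the last kind. If it is $c$, then $u$ explains a conjunction and is of the third kind.

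A term that explains a state thus has the form $e_f^5\cdot u_1\cdots u_4\cdot t_1\cdots t_k$, where $k$ is the arity of $f$ and the $u_l$ are sums of tokens. Such a sum explains $y_\beta^\epsilon$ at $v$ only if $\beta$ has the truth value $\epsilon$ at $v$. Hence $e_f^5\cdot u_1\cdots u_4$ is $f$-safe.
\end{proof}

Lemma~\ref{star} shows that reasoning with $\Lambda_*$ in one world amounts to operating one stack. An explanation that must work in two worlds can operate two stacks in step.

\begin{theorem}[Undecidability]\label{undec}
If $\Lambda=\Lambda_*$ and $\pi(\kappa)\ge1$, validity of formulas of the form \eqref{horn} over $\pi$-models is undecidable, even if the only announcements are $p$, $\neg p$ and $\top$.
\end{theorem}

\begin{proof}
It is undecidable whether a two-stack machine can pass from its initial state $\mu_0$ to its final state $\mu_1$, starting and ending with empty stacks \cite{hu}. We may assume that every instruction pushes or pops a specified symbol on each of the two stacks. To arrange this, perform each operation twice, while pushing and then popping a dummy symbol on the other stack.

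Represent a configuration by a pair of words $(\mu u_1z,\mu u_2z)$, where $z$ is a fresh bottom letter. For each instruction from $\mu$ to $\mu'$, take a fresh letter $\nu$ and two \emph{pair rules}. A pair rule rewrites a prefix of both words simultaneously. Their $j$th components depend on what the instruction does to stack $j$:
\[
\begin{array}{l|ll}
&\text{first rule}&\text{second rule}\\\hline
\text{push }a&\mu\Rightarrow\nu a&\nu\Rightarrow\mu'\\
\text{pop }a&\mu\Rightarrow\nu&\nu a\Rightarrow\mu'
\end{array}
\]
After a first rule, only the matching second rule can apply. So the machine accepts iff $(\mu_1z,\mu_1z)$ is \emph{reachable} from $(\mu_0z,\mu_0z)$ by pair rules.

Regard all these letters as proposition letters. Let $\lambda_{k,j}$ be the $j$th component of the pair rule $k$, written as an implication, with $\nu a$ read as $\nu\wedge a$. Let $Z=\{p\}$, and call its valuations $1$, where $p$ is true, and $2$. Choose a finite $n\le\kappa$ with $\pi(n)\ge1$. With fresh letters $y_k$, take the entries
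\[
e_{k,1}:=(p{:}(y_k\to\lambda_{k,1}),n),\qquad e_{k,2}:=(\neg p{:}(y_k\to\lambda_{k,2}),n),\qquad o_k:=(\top{:}y_k,1),
\]
and a start atom $(\top{:}(\mu_0\wedge z),1)$. Let $\gamma:=\mu_1\wedge z$ and $m:=1$. By Lemma~\ref{transfer}, it suffices to show that the machine accepts iff a term of positive grade explains $\gamma$ at both valuations.

Suppose the machine accepts. The term $d_k:=c\cdot((e_{k,1}+e_{k,2})\cdot o_k)$ has grade $1$. If $\lambda_{k,j}$ is $\phi\to\psi$, then $d_k$ explains every $\phi\wedge\chi\to\psi\wedge\chi$ at $j$. Assume that $t$ has grade $1$ and explains at each $j$ the right-bracketed conjunction of the current $j$th word. Let $k,k'$ be the pair rules of the next instruction. Then $d_{k'}\cdot(c\cdot(d_k\cdot t))$ does the same for the next configuration:
\[
\begin{array}{ll}
\text{push:}&\mu\wedge\chi\ \mapsto\ (\nu\wedge a)\wedge\chi\ \mapsto\ \nu\wedge(a\wedge\chi)\ \mapsto\ \mu'\wedge(a\wedge\chi),\\
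\text{pop:}&\mu\wedge(a\wedge\chi)\ \mapsto\ \nu\wedge(a\wedge\chi)\ \mapsto\ (\nu\wedge a)\wedge\chi\ \mapsto\ \mu'\wedge\chi.
\end{array}
\]
Beginning with the start atom, we obtain the required term.

For the converse, call a term \emph{total} if it explains something at both valuations. We claim that every reduced total term of positive grade is of one of five kinds:
\begin{enumerate}
\item it is some $o_k$;
\item at each $j$ it explains only lifts of formulas $y_k\to\lambda_{k,j}$, where $k$ may vary;
\item for one fixed $k$, at each $j$ it explains only lifts of $\lambda_{k,j}$;
\item it explains only lifts of members of $\Lambda_*$;
\item for one reachable pair $(x_1,x_2)$, at each $j$ it explains only formulas with word $x_j$.
\end{enumerate}
This is clear for atoms and for $c$. The summands of a sum have grade at least $2$ and contain no $!$, so they are built from the $e_{k,j}$. Applying one sum of these atoms to another gives the empty value. Hence a sum contains no application, and is of kind 2.

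In a total application $t\cdot u$, both $t$ and $u$ are total, so the induction hypothesis applies to them. Since $t$ explains implications, there are three cases.
\begin{itemize}
\item Let $t$ be of kind 2. The words of its antecedents begin with some $y_k$, so $u$ is some $o_k$. Only $y_k\to\lambda_{k,j}$ itself applies at $j$, and $t\cdot u$ is of kind 3.
\item Let $t$ be of kind 3, for the rule $k$. The words of its antecedents begin with a state $\mu$ or a letter $\nu$, so $u$ is of kind 5. As $t\cdot u$ is total, the rule $k$ applies to both words of the pair. So $t\cdot u$ is of kind 5 for the rewritten pair.
\item Let $t$ be of kind 4. None of its antecedents is a proposition letter, so $u$ is not of kind 1. If $u$ is of kind 5, only lifts of \ax{A} apply, and these preserve words. Otherwise $u$ explains only implications, so only instances of \ax{F} itself apply, and these produce lifts. In either case $t\cdot u$ is of the same kind as $u$.
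\end{itemize}
This proves the claim. A reduced term of positive grade that explains $\mu_1\wedge z$ at both valuations must be of kind 5. So $(\mu_1z,\mu_1z)$ is reachable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds follow from Theorem~\ref{upper} and Lemmas~\ref{local} and~\ref{star}. Satisfiability in two-agent $\mathsf{S5}$ is \PSP-hard \cite{hm}, and every epistemic model expands to a $\pi$-model by Lemma~\ref{real}(b). The other lower bounds follow from Theorems~\ref{hard} and~\ref{undec} by negating \eqref{horn}, since \EE{} is closed under complement.
\end{proof}

\section{Conclusion}\label{sec:end}

The grade-lowering sum leaves no trace in the static logic of understanding, but it governs the logic with announcements. For the two sets of self-evident tautologies studied here, the dividing line is whether any understanding is guaranteed to survive a single case distinction. Wei's class of all models lies on the easy side of this line, and Wei's canonical grading on the hard side.

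Three questions remain. Our calculus covers finitely many levels and uses tasks, and one would like a natural calculus in the announcement language itself. With infinitely many levels, our upper bounds do not cover irregular policies such as $\pi(n)=\lfloor n/2\rfloor$. Finally, Theorem~\ref{hard}(a) holds for every $\Lambda$, but we have not determined which choices of $\Lambda$ keep the logic decidable.

\end{document}
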